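# NONLINEAR ERROR BOUNDS FOR STATIONARY SETS OF SMOOTH FUNCTIONS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** An error bound for the stationary set of a function $f$ estimates the distance to $\{f'=0\}$ in terms of $\|f'\|$. We ask which infinite dimensional Banach spaces carry a smooth function with such a bound at a stationary point, not necessarily a minimizer, at which the stationary set is locally compact. For $\ell_p$ and $L_p$ with $1<p<\infty$, we answer this for every Hölder class of smoothness and find the best order of the bound. In particular, a $C^\infty$ function of this kind exists on $\ell_p$ if and only if $p$ is an integer, and on $L_p$ if and only if $p=2$ or $p\ge3$. The best order on $L_p$ is then $\lceil p/2\rceil$. For functions with a Lipschitz derivative, the space must have every Rademacher type that its dual has. For this class of functions, a 2-uniformly convex space qualifies if and only if it is isomorphic to a Hilbert space, and a separable nonreflexive Banach lattice qualifies if and only if it contains a complemented copy of $\ell_1$.

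**Key words:** *nonlinear error bounds, calmness, stationary sets, weak sharp minima, Palais–Smale condition, Rademacher type*

**Mathematics Subject Classification:** *49J52, 90C48, 46B20, 46G05, 58E05*

---

## 1 Introduction

Let $X$ be an infinite dimensional real Banach space and $f$ a continuously differentiable real function on an open subset of $X$. We study the equation

$$f'(x)=0. \tag{1}$$

Its solution set $U$ is the stationary set of $f$. A *gauge* is a nondecreasing function $\phi:\mathbb R_+\to\mathbb R_+$ that vanishes at $0$ and only there.

**Definition 1.1.** *Let $\phi$ be a gauge. The set $U$ has a $\phi$-error bound at $\bar x\in U$ if there exists $\varepsilon>0$ such that*

$$\phi(\mathrm d(x,U))\le\|f'(x)\|_*\quad\forall\,x\in\mathbb B(\bar x,\varepsilon). \tag{2}$$

*If $\phi(t)=\mu t^\kappa$ with $\mu,\kappa>0$, the bound is of order $\kappa$.*

In the terminology of R. Zhang [27], (2) says that $(f')^{-1}$ is $\phi$-calm at $(0,\bar x)$. Building on [5], Zhang showed in an arbitrary Banach space that this condition yields a growth estimate for $f$ away from $U$. Its linear and Hölder forms are also studied under the name of metric subregularity (see [9, 15, 22]). In convergence analysis, as in the work of Z.Q. Luo and P. Tseng [18], (2) is used together with a smoothness assumption such as a Lipschitz derivative. We ask whether a given space allows the two assumptions to hold together.

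For $s>1$, write $s=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. We call $f$ *$s$-smooth* on a ball if its $m$-th Fréchet derivative exists and is $\alpha$-Hölder there. Thus 2-smooth means that $f'$ is Lipschitz. A $C^k$ function, $k\ge2$, is $k$-smooth near every point.

**Definition 1.2.** *The space $X$ admits an $s$-smooth error bound if there are a function $f$ and a point $\bar x\in U$ such that $f$ is $s$-smooth near $\bar x$, $U$ is locally compact at $\bar x$, and (2) holds for some gauge. It admits one of order $\kappa$ if the gauge can be $\mu t^\kappa$.*

Some restriction on $U$ is needed to exclude trivial examples, such as functions of finitely many linear functionals. Local compactness covers isolated stationary points and finite dimensional manifolds of them. The property in Definition 1.2 is invariant under isomorphisms.

At a minimizer the question is classical, because growth of $f$ leads to a smooth bump function. On $\ell_p$ and $L_p$ this requires $s\le p$ unless $p$ is an even integer, by the work of J. Kurzweil [16] and of R. Bonic and J. Frampton [3]. For general spaces see [10, 6]. That theory does not apply to other stationary points. For example, $\langle y^*,y\rangle$ has a linear error bound on $Y\times Y^*$ for every Banach space $Y$. A linear bound at an isolated stationary point of a $C^2$ function means that $f''(\bar x)$ embeds $X$ into $X^*$, which is a familiar obstacle in Morse theory on Banach spaces [26, 1]. A nonlinear bound cannot be decided from the Hessian in this way.

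The closest earlier results concern smooth maps. P. Hájek [12] proved that a locally uniformly continuous derivative on $c_0$ is locally compact, which rules out $X=c_0$. Related results for vector valued maps are in [8, 7]. P. Hájek and M. Johanis [13] showed that, for $p$ not an even integer, a map on $\ell_p$ that is more than $p$-smooth takes a dense subset of its values on the boundary of a ball, unless the target contains some $\ell_{p/k}$ with $k\in\mathbb N$. Applied to $f'$, this gives our negative results on $\ell_p$ and $L_p$ for isolated stationary points when $s>p+1$. No theorem on general maps can go further, since $x\mapsto\|x\|^pv$, with $v\ne0$ fixed, is $p$-smooth. In particular, this approach does not reach Lipschitz derivatives.

In this paper we solve the problem for $\ell_p$ and $L_p$, $1<p<\infty$, for every $s$. For $C^\infty$ functions the answer is as follows.

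| Setting | An error bound is possible if and only if | Least order |
|---|---|---|
| $\ell_p$ or $L_p$, local minimizers (classical) | $p$ is an even integer | $p-1$ |
| $\ell_p$, all stationary points | $p$ is an integer | $p-1$ |
| $L_p$, all stationary points | $p=2$ or $p\ge3$ | $\lceil p/2\rceil$ |

For the remaining $p$, the exact limit of smoothness is $s=p$. The positive result on $L_p$ comes from a polynomial built with stable random variables. The negative results gain a full derivative over [13] by using the fact that $f'$ is a gradient. The same idea gives necessary conditions in general Banach spaces.

Throughout, $\|\cdot\|_*$ is the norm of $X^*$, $\mathbb B(x,r)$ is a closed ball and $\mathbb B_r:=\mathbb B(0,r)$. We write $L_p:=L_p[0,1]$ and $q:=p/(p-1)$. A prime on any other exponent denotes its conjugate. Polynomials are continuous, and $\sigma_1,\sigma_2,\dots$ are independent uniform random signs. A space has *type* $r\in[1,2]$ if $\mathbb E\|\sum\sigma_ix_i\|\le C(\sum\|x_i\|^r)^{1/r}$ for some $C$ and all finite families $(x_i)$. The supremum of the types of $X$ is denoted by $\mathrm t(X)$.

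Section 2 constructs functions with error bounds, and Section 3 proves the general necessary conditions. Section 4 contains the classification for $\ell_p$ and $L_p$, with an application to the Palais–Smale condition. Section 5 compares saddle points with weak sharp minima, and Section 6 lists what remains open.

## 2 Sufficient Conditions for Error Bounds

The first theorem turns a polynomial map into $X^*$, which need not be a gradient, into a function with an error bound. We give $X\times\mathbb R$ the norm $\|x\|+|z|$.

**Theorem 2.1.** *Let $k\ge2$, let $Q:X\to X^*$ be a $k$-homogeneous polynomial, and let $\|\cdot\|_H\le\|\cdot\|$ be a seminorm on $X$ induced by a semi-inner product. Suppose there are $a,b>0$ and $\theta\in(0,1]$ such that for all $x,h\in X$,*

$$\|Q(x)\|_*\ge a\|x\|^k, \tag{3}$$

$$|\langle Q'(x)h,x\rangle|\le b\|x\|_H^\theta\|x\|^{k-\theta}\|h\|. \tag{4}$$

*Then the polynomial*

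$$f(x,z):=\langle Q(x),x\rangle+z\|x\|_H^2+z^3/3 \tag{5}$$

*satisfies, for some $C>0$ and all $(x,z)\in X\times\mathbb R$,*

$$\|x\|+|z|\le C\big(\|f'(x,z)\|_*^{1/k}+\|f'(x,z)\|_*^{1/2}\big). \tag{6}$$

*In particular, the origin is its only stationary point, and an error bound of order $k$ holds there.*

*Proof.* Put $\eta:=\|f'(x,z)\|_*$. The partial derivative in $z$ gives $\|x\|_H^2+z^2\le\eta$. The partial derivative in $x$ is

$$h\mapsto\langle Q(x),h\rangle+\langle Q'(x)h,x\rangle+2z(x,h)_H .$$

Its last term has norm at most $2|z|\|x\|_H\le\eta$. By (3) and (4),

$$a\|x\|^k\le2\eta+b\,\eta^{\theta/2}\|x\|^{k-\theta}.$$

Hence $a\|x\|^k\le4\eta$ or $a\|x\|^\theta\le2b\,\eta^{\theta/2}$. Together with $|z|\le\eta^{1/2}$, this proves (6). Near the origin $\eta\le1$, so $\eta^{1/2}\le\eta^{1/k}$. □

**Remarks.**

(a) In the derivative of $\langle Q(x),x\rangle$, the term containing $Q'(x)$ can be as large as $Q(x)$ and might cancel it. The variable $z$ makes $\|x\|_H$ small at almost stationary points, and (4) then prevents the cancellation.

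(b) The origin is neither a local minimizer nor a local maximizer, since $f(0,z)=z^3/3$.

We now apply the theorem in $L_p$.

**Theorem 2.2.** *Let $3\le p<\infty$ and let $k$ be an integer with $p/2\le k\le p-1$. There is a polynomial $f$ of degree $k+1$ on $L_p$ whose only stationary point is $0$ and which has an error bound of order $k$ there. Moreover, $f'(x_n)\to0$ implies $x_n\to0$.*

*Proof.* If $k=p-1$, take $f(x):=\int x^p$, for which $\|f'(x)\|_q=p\|x\|_p^{p-1}$.

Otherwise $r:=p/k$ satisfies $q<r\le2$. Integration against a symmetric $r$-stable process, or Brownian motion if $r=2$, gives a linear map $J$ from $L_r$ to the measurable functions on $[0,1]$ such that

$$\|Ju\|_t=c_t\|u\|_r\quad\forall\,u\in L_r,\ \forall\,t\in[1,r), \tag{7}$$

with $0<c_t<\infty$. This is the embedding of [4].

Put $Q(x):=J(x^k)\in L_q$ and $\|x\|_H:=\|x\|_2$. Then $\|Q(x)\|_q=c_q\|x\|_p^k$, which is (3). Fix $t\in(q,r)$. Since $2<t'<p$, there is $\theta\in(0,1)$ with $1/t'=\theta/2+(1-\theta)/p$. By (7) and Hölder's inequality,

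$$|\langle Q'(x)h,x\rangle|\le k\|J(x^{k-1}h)\|_t\|x\|_{t'}\le kc_t\|x\|_p^{k-1}\|h\|_p\,\|x\|_2^\theta\|x\|_p^{1-\theta},$$

which is (4). Theorem 2.1 gives the required polynomial on $L_p\times\mathbb R$. This space is isomorphic to $L_p$, because $L_p$ contains a complemented copy of $\ell_p$. □

A second construction applies to $\ell_1$, $L_1$ and many other nonreflexive spaces.

**Theorem 2.3.** *If $X$ is separable and contains a complemented copy of $\ell_1$, there is a quadratic form $f$ on $X$ with $\|f'(x)\|_*\ge\|x\|$ for all $x$.*

*Proof.* Choose $b_n\in\mathbb B_1$ and $y_n\in X^*$ with $y_n(b_j)=\delta_{nj}$ and $\sum_n|y_n(x)|\le C\|x\|$. By repeating each member of a countable norming set infinitely often, choose $u_n\in X^*$ with $\|u_n\|_*\le1$ and $\limsup_n|u_n(x)|=\|x\|$ for all $x$. Define

$$v_n(x):=u_n\Big(x-\sum_{j\ge n}y_j(x)b_j\Big),\qquad f(x):=\sum_ny_n(x)v_n(x).$$

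The $v_n$ are uniformly bounded, so $f$ is a continuous quadratic form. Since $v_j(b_n)=0$ for $j\le n$,

$$\langle f'(x),b_n\rangle=v_n(x)+\sum_{j>n}y_j(x)v_j(b_n)=u_n(x)+o(1)\quad(n\to\infty).$$

The assertion follows. □

## 3 Necessary Conditions for Error Bounds

From now on, whenever $X$ admits an $s$-smooth error bound, we translate and dilate the variable so that $\bar x=0$, (2) holds on $\mathbb B_8$, $U\cap\mathbb B_8$ is compact, and $f$ is $s$-smooth on $\mathbb B_8$. We let $L$ bound the derivatives of orders $0,\dots,m$ and the Hölder constant there. An $s$-smooth function on a ball is also smooth of every lower order greater than 1, so we may always decrease $s$.

**Lemma 3.1.** *For each $\rho\in(0,1]$ there is a weak neighborhood $W$ of $0$ such that*

$$\mathrm d(x,U)\ge\rho/4\quad\text{and}\quad\|f'(x)\|_*\ge\phi(\rho/4)\qquad\text{whenever }x\in W,\ \rho\le\|x\|\le4 .$$

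*Proof.* Cover the compact set $K:=\{u\in U:\rho/2\le\|u\|\le8\}$ by finitely many balls $\mathbb B(u_i,\rho/8)$ with $u_i\in K$. Let $v_i$ be a unit functional norming $u_i$, and put $W:=\{x:|v_i(x)|<\rho/8\ \forall i\}$. Let $x$ be as in the statement. If $u\in K\cap\mathbb B(u_i,\rho/8)$, then $\|u-x\|\ge v_i(u-x)\ge\rho/4$. If $u\in U\setminus K$, then $\|u-x\|\ge\rho/2$. Now use (2). □

We use two elementary facts. First, if $g'$ is $\beta$-Hölder with constant $M$ on $\mathbb B_1$, Taylor's formula gives

$$\|g'(0)\|_*\le2t^{-1}\sup_{\mathbb B_1}|g|+Mt^\beta\quad\forall\,t\in(0,1]. \tag{8}$$

Second, fix a free ultrafilter $\mathcal U$ on $\mathbb N$. If functions $g_n$ are $s$-smooth on a ball with common bounds, then so is $\lim_{\mathcal U}g_n$. Its derivatives, evaluated on fixed vectors, are the limits of those of $g_n$. Indeed, the Taylor inequalities for $g_n$ and its derivatives pass to the limit.

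The next lemma is an approximate mean value property of gradients.

**Lemma 3.2.** *Let $1<s\le2$ and let $f'$ be $(s-1)$-Hölder with constant $L$ on $\mathbb B_8$. Let $M_0=x,M_1,\dots,M_N$ be a martingale on a finite probability space with values in $\mathbb B_7$. If $\eta:=\sum_i\mathbb E\|M_i-M_{i-1}\|^s\le1$, then*

$$\|\mathbb Ef'(M_N)-f'(x)\|_*\le4L\eta^{(s-1)/s}. \tag{9}$$

*Proof.* We may assume $\eta>0$. For $h\in\mathbb B_1$, put $g(h):=\mathbb Ef(M_N+h)-f(x+h)$. Expand each difference $f(M_i+h)-f(M_{i-1}+h)$ to first order. The linear terms have mean zero, so $|g|\le L\eta$. Also $g'$ is $(s-1)$-Hölder with constant $2L$. Apply (8) with $t=\eta^{1/s}$. □

We also need four published results.

**(A)** (P. Ivanisvili, R. van Handel and A. Volberg [14].) If $Z$ has type $r$, there is $T$ such that every $G:\{-1,1\}^K\to Z$ satisfies

$$\mathbb E\|G(\sigma)-G(-\sigma)\|^r\le T^r\sum_l\mathbb E\|G(\sigma)-G(\sigma^l)\|^r,$$

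where $\sigma^l$ is $\sigma$ with its $l$-th sign reversed.

We use this in the following form. Let $\xi=(\xi_1,\dots,\xi_K)$ have independent, finitely valued entries, and let $\tilde\xi$ be an independent copy. Let $\xi^{(l)}$ be $\xi$ with $\xi_l$ replaced by $\tilde\xi_l$. For every $Z$-valued function $\Gamma$,

$$\mathbb E\|\Gamma(\xi)-\mathbb E\Gamma(\xi)\|\le T\Big(\sum_l\mathbb E\|\Gamma(\xi)-\Gamma(\xi^{(l)})\|^r\Big)^{1/r}. \tag{10}$$

To see this, let $\sigma_l$ choose between $\xi_l$ and $\tilde\xi_l$, apply (A), average over $\xi,\tilde\xi$, and use Jensen's inequality.

**(B)** (G. Pisier [25].) If $Z$ has a type greater than 1, there is $A\ge1$ such that, for all $N$ and $j$, the projection $R_j$ onto the Walsh functions of degree $j$ has norm at most $A^j$ on $L_2(\{-1,1\}^N;Z)$. Hence $S_t:=\sum_jt^jR_j$ satisfies

$$\|S_t\Gamma-\mathbb E\Gamma\|_{L_2(Z)}\le2At\|\Gamma\|_{L_2(Z)}\quad\text{for }0\le t\le1/(2A). \tag{11}$$

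**(C)** (B. Maurey and G. Pisier [19].) If $Z$ is infinite dimensional and $p=\mathrm t(Z)$, then for every $n$ there are $e_1,\dots,e_n\in Z$ with $\|a\|_p\le\|\sum a_ie_i\|\le2\|a\|_p$ for all $a\in\mathbb R^n$.

**(D)** (P. Hájek [12].) A real function with a uniformly continuous derivative on a ball of $c_0$ is weakly sequentially continuous on every smaller concentric ball.

**Theorem 3.3.** *If $X$ admits a 2-smooth error bound and $X^*$ has type $r\in(1,2]$, then $X$ has type $r$.*

*Proof.* Take $W$ from Lemma 3.1 with $\rho=1$, and a closed subspace $X_0\subset W$ of finite codimension. If $X$ fails to have type $r$, so does $X_0$. For each $\varepsilon\in(0,1)$ we can then find $x_1,\dots,x_N\in X_0$ with

$$\Big(\sum\|x_i\|^r\Big)^{1/r}\le\varepsilon,\qquad\mathbb E\|Y\|=2,\quad\text{where }Y:=\sum\sigma_ix_i .$$

The Poincaré inequality on the discrete cube gives $\operatorname{Var}\|Y\|\le\sum\|x_i\|^2\le\varepsilon^2$. Thus $1\le\|Y\|\le3$ with probability at least $1-\varepsilon^2$.

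Stop the partial sums of $Y$ when they first leave $\mathbb B_3$. This gives a martingale $(M_i)$ in $\mathbb B_4$. By Lévy's maximal inequality, $M_N=Y$ with probability at least $1-2\varepsilon^2$.

Let $F$ be the composition of $f'$ with the radial retraction onto $\mathbb B_4$. It is $2L$-Lipschitz and bounded by $L$. Since $f'(0)=0$, Lemma 3.2 yields

$$\|\mathbb EF(Y)\|_*\le\|\mathbb Ef'(M_N)\|_*+4L\varepsilon^2\le8L\varepsilon .$$

By (10), $\mathbb E\|F(Y)-\mathbb EF(Y)\|_*\le4TL\varepsilon$. Lemma 3.1 now gives

$$(1-\varepsilon^2)\phi(1/4)\le\mathbb E\|F(Y)\|_*\le(8+4T)L\varepsilon,$$

which is false for small $\varepsilon$. □

**Corollary 3.4.** *Suppose $X^*$ has type 2, as it does when $X$ is 2-uniformly convex. Then $X$ admits a 2-smooth error bound if and only if it is isomorphic to a Hilbert space.*

*Proof.* The hypothesis implies that $X$ has cotype 2. If $X$ admits a 2-smooth error bound, it also has type 2, and Kwapień's theorem [17] makes it isomorphic to a Hilbert space. For the converse, use the square of a Hilbert norm. □

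When $f'$ is only Hölder, applying (10) to single signs loses too much. We first show that $f'$ behaves, on average, like a Lipschitz map along long random sums.

**Theorem 3.5.** *Let $1<s\le2$. If $X$ admits an $s$-smooth error bound, then*

$$\mathrm t(X)\ge\min\{s,\mathrm t(X^*)\}.$$

*Proof.* Suppose $p:=\mathrm t(X)<\min\{s,\mathrm t(X^*)\}$, and fix $r$ with $p<r<\mathrm t(X^*)$. Let $T$ and $A$ be the constants of (A) and (B) for $X^*$. Take $X_0$ as in the proof of Theorem 3.3, so that $\mathrm t(X_0)=p$.

Fix an integer $K$ so large that $t:=K^{-1/p}\le1/(2A)$. For a large $N$, choose $KN$ vectors $e_i\in X_0$ as in (C). Split their indices into groups $I_1,\dots,I_K$ of size $N$, and put

$$Y_l:=N^{-1/p}\sum_{i\in I_l}\sigma_ie_i,\qquad Y:=t(Y_1+\dots+Y_K).$$

Then $\|Y_l\|\le2$ and $1\le\|Y\|\le2$. Below, $o(1)$ refers to $N\to\infty$ with $K$ fixed.

Fix $l$ and $x\in\mathbb B_2$, and put $\Gamma(\sigma):=f'(x+Y_l(\sigma))$ on $\{-1,1\}^{I_l}$. For a given $\sigma$, let $\zeta_i$ be independent signs with means $t\sigma_i$. The Walsh expansion shows that $S_t\Gamma(\sigma)=\mathbb E\Gamma(\zeta)$.

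Replacing the coefficients $t\sigma_i$ by $\zeta_i$ one at a time gives a martingale from $x+tY_l(\sigma)$ to $x+Y_l(\zeta)$. It stays in $\mathbb B_4$, and its increments have norm at most $4N^{-1/p}$. Thus $\eta\le4^sN^{1-s/p}=o(1)$, and Lemma 3.2 gives

$$\|S_t\Gamma(\sigma)-f'(x+tY_l(\sigma))\|_*=o(1)$$

uniformly in $x$ and $\sigma$. Combining this with (11), we obtain, for an independent copy $\tilde Y_l$ of $Y_l$,

$$\big(\mathbb E\|f'(x+tY_l)-f'(x+t\tilde Y_l)\|_*^2\big)^{1/2}\le4ALt+o(1). \tag{12}$$

Apply (10) to $f'(Y)$ as a function of $(Y_1,\dots,Y_K)$. In the $l$-th term, condition on the other groups and use (12) with $x=t\sum_{j\ne l}Y_j$. This gives

$$\mathbb E\|f'(Y)-\mathbb Ef'(Y)\|_*\le4ALT\,K^{1/r-1/p}+o(1).$$

Lemma 3.2, applied to the partial sums of the $KN$ terms of $Y$, gives $\|\mathbb Ef'(Y)\|_*=o(1)$. By Lemma 3.1, $\phi(1/4)\le4ALT\,K^{1/r-1/p}$. This is false for large $K$. □

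**Remark.** Theorem 3.5 is the only restriction on the indices $u=\mathrm t(X)$ and $v=\mathrm t(X^*)$ in $(1,2]$. If $u\ge s$, take $\|x\|^s+\|z\|^s$ on $\ell_u\times\ell_{v'}$. If $u\ge v$, take $\langle x,y\rangle+\|z\|^2$ on $\ell_u\times\ell_{u'}\times\ell_{v'}$.

These theorems say nothing about spaces such as $C[0,1]$ or $L_\infty$, whose duals have no type greater than 1. The next one covers them.

**Theorem 3.6.** *Suppose $X$ contains a subspace isomorphic to $c_0$.*

*(a) If $X$ admits a 2-smooth error bound, then $X$ contains a complemented copy of $\ell_1$.*

*(b) If $X^*$ is an $L_1(\mu)$ space, then $X$ admits no $s$-smooth error bound for any $s>1$.*

*Proof.* Let $X$ admit an $s$-smooth error bound. We may assume $s\le2$, and we put $\beta:=s-1$. Choose $(e_n)$ and $c>0$ with $c\max|a_n|\le\|\sum a_ne_n\|\le\max|a_n|$. The sequence $(e_n)$ is weakly null. After discarding finitely many terms, Lemma 3.1 gives $\delta>0$ and unit vectors $h_n$ with $\langle f'(e_n),h_n\rangle\ge3\delta$.

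For $y=\sum a_je_j$ with $\max|a_j|\le3$, put

$$g_n(y):=\langle f'(y+e_n)-f'(y),h_n\rangle,\qquad g_\infty:=\lim_{\mathcal U}g_n .$$

By equicontinuity, the limit is uniform on compact sets. Replacing the derivatives in the direction $h_n$ by difference quotients with step $b\in(0,1]$ changes $g_n$ by at most $2Lb^\beta$. The resulting functions are $s$-smooth with bounds independent of $n$. Hence each $g_n$, including $g_\infty$, is a uniform limit of $s$-smooth functions. By (D), it is weakly sequentially continuous where $\max|a_j|\le2$.

We choose $n_1<n_2<\cdots$ so that the cubes $C_N:=\{\sum_{i\le N}a_ie_{n_i}:0\le a_i\le1\}$ satisfy

$$g_\infty>2\delta\ \text{ on }C_N,\qquad g_{n_i}>2\delta\ \text{ on }C_N\cap\{a_i=0\}\quad(i\le N).$$

This holds for $C_0=\{0\}$. Suppose it holds for $N$. By compactness and weak sequential continuity, these finitely many strict inequalities persist when $ae_n$ is added to the argument, for all $a\in[0,1]$ and all large $n$. Also $g_n>2\delta$ on $C_N$ for all $n$ in some member of $\mathcal U$. Any $n>n_N$ with both properties can serve as $n_{N+1}$.

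Put $\Gamma(a):=f'(\sum_{i\le N}a_ie_{n_i})$ on $[0,1]^N$, and let $\mathbf u_i$ be the coordinate vectors of $\mathbb R^N$. Then

$$\|\Gamma(a)-\Gamma(\tilde a)\|_*\le L\|a-\tilde a\|_\infty^\beta,\qquad\langle\Gamma(a+\mathbf u_i)-\Gamma(a),h_{n_i}\rangle>2\delta\ \text{ if }a_i=0. \tag{13}$$

(a) Here $\beta=1$. Let $v_i^N$ be the mean of $\Gamma(a+\mathbf u_i)-\Gamma(a)$ over the face $a_i=0$. For $h\in X$, the function $\gamma:=\langle\Gamma,h\rangle$ is $L\|h\|$-Lipschitz for the maximum norm. Hence

$$\sum_{i\le N}|\langle v_i^N,h\rangle|=\sum_{i\le N}\Big|\int_{[0,1]^N}\partial_i\gamma\Big|\le L\|h\|.$$

Let $v_i$ be the weak* limit of $v_i^N$ along $\mathcal U$. Then $\|v_i\|_*\ge2\delta$, and every finite sum $\sum\pm v_i$ has norm at most $L$. By the theorems of C. Bessaga and A. Pełczyński [2], $X^*$ contains $c_0$, and therefore $X$ contains a complemented copy of $\ell_1$.

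(b) We use a Fourier argument from the theory of metric cotype [20]. Extend $\Gamma$ to be even and 2-periodic in each variable. Let $D(\xi)$ be the mean of $\|\Gamma(a+\xi)-\Gamma(a)\|_*$ over a period. The map $\Phi(u):=\mathbf 1_{\{t<u\}}-\mathbf 1_{\{t<0\}}$ from $L_1(\mu)$ to $L_2(\mu\otimes dt)$ satisfies $\|\Phi u-\Phi v\|_2^2=\|u-v\|_1$. Parseval's identity for $\Phi\circ\Gamma$ therefore gives

$$D(\xi)=2\sum_{\nu\in\mathbb Z^N}w_\nu\big(1-\cos(\pi\nu\cdot\xi)\big),\qquad w_\nu\ge0 .$$

Fix $b\in(0,1]$ with $2Lb^\beta\le\delta$. By (13), $\|\Gamma(a+\mathbf u_i)-\Gamma(a)\|_*\ge\delta$ when $|a_i|\le b$, so $D(\mathbf u_i)\ge b\delta$. Let $|\nu|$ be the number of nonzero entries of $\nu$. Summing over $i$ yields $4\sum_\nu|\nu|w_\nu\ge Nb\delta$.

Now average $D$ over $[-\tau,\tau]^N$, where $\tau>0$, and put $\lambda:=\sup_{j\ge1}|\sin(\pi j\tau)|/(\pi j\tau)<1$. By (13) and the concavity of $j\mapsto1-\lambda^j$,

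$$L\tau^\beta\ge2\sum_\nu w_\nu(1-\lambda^{|\nu|})\ge2(1-\lambda^N)\sum_\nu\frac{|\nu|}Nw_\nu\ge(1-\lambda^N)\frac{b\delta}2 .$$

Letting $N\to\infty$ and then $\tau\to0$ gives a contradiction. □

**Corollary 3.7.** *Let $X$ be a separable space containing $c_0$, or a separable nonreflexive Banach lattice. Then $X$ admits a 2-smooth error bound if and only if it contains a complemented copy of $\ell_1$.*

*Proof.* Sufficiency is Theorem 2.3. If $X$ contains $c_0$, necessity is Theorem 3.6(a). If a nonreflexive Banach lattice does not contain $c_0$, its dual does [21, Section 2.4], and then $X$ contains a complemented copy of $\ell_1$ by [2]. □

## 4 Error Bounds in $\ell_p$ and $L_p$

Let $1<p<\infty$ and let $X$ be $\ell_p$ or $L_p$. Define

$$k(X):=\begin{cases}p-1&\text{if }X=\ell_p\text{ and }p\text{ is an integer},\\ \lceil p/2\rceil&\text{if }X=L_p,\text{ and }p=2\text{ or }p\ge3,\\ \infty&\text{otherwise.}\end{cases}$$

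For $p\ge2$, put $\omega:=p-1$ if $X=\ell_p$ and $\omega:=p/2$ if $X=L_p$. Then $k(X)$ is the least integer in $[\omega,p-1]$, and it is infinite if there is none.

Fix disjointly supported unit vectors $e_n\in X$. They span an isometric copy of $\ell_p$. The following lemma is classical and goes back to A. Pełczyński [23]; we include its short proof.

**Lemma 4.1.** *Let $P:X\to Z$ be a $j$-homogeneous polynomial, $j\ge1$. Then $\|P(e_n)\|\to0$ in each of the following cases:*

*(a) $Z=\mathbb R$ and $j<p$;*

*(b) $Z=X^*$, $p\ge2$ and $j<\omega$.*

*Proof.* Let $B$ be the symmetric multilinear map of $P$. For a finite set $I$, signs $c_n$, and independent random signs $\sigma_n^i$,

$$\sum_{n\in I}c_nP(e_n)=\mathbb EB\Big(\sum_I\sigma_n^1e_n,\dots,\sum_I\sigma_n^{j-1}e_n,\sum_Ic_n\sigma_n^1\cdots\sigma_n^{j-1}e_n\Big).$$

Hence $\|\sum_Ic_nP(e_n)\|\le\|B\|\,|I|^{j/p}$, which proves (a).

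For (b), suppose $\|P(e_n)\|$ is bounded away from zero along a subsequence. If $X=L_p$, the cotype 2 of $L_q$ gives $1/2\le j/p$. If $X=\ell_p$, the sequence $P(e_n)$ is weakly null by (a). A further subsequence is then equivalent to the unit basis of $\ell_q$, which gives $1/q\le j/p$. Both conclusions contradict $j<\omega$. □

We can now prove the main theorem.

**Theorem 4.2.** *Let $1<p<\infty$, let $X$ be $\ell_p$ or $L_p$, and let $s>1$. Then $X$ admits an $s$-smooth error bound if and only if $s\le p$ or $k(X)<\infty$. In that case it admits one of order $\kappa$ if and only if*

$$\kappa\ge\min\{s-1,k(X)\}.$$

*Proof.* *Existence.* The function $\|x\|^p$ is $p$-smooth on bounded sets [3, 6]. For $s\le p$, the function $\|x\|^s$ is therefore $s$-smooth on annuli, and by homogeneity near $0$. Its derivative has norm $s\|x\|^{s-1}$, so it has an error bound of order $s-1$.

If $k(X)<\infty$, there is a polynomial with an error bound of order $k(X)$. For $\ell_p$ it is $\sum x_i^p$, for $L_2$ it is $\|x\|^2$, and for $L_p$ with $p\ge3$ it is given by Theorem 2.2. A finite $k(X)$ is at most $p-1$, and a bound of one order implies all larger orders. This proves both "if" statements.

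*Nonexistence.* Suppose $k(X)=\infty$ and $X$ admits an $s$-smooth error bound with $s>p$. If $p<2$, then $\mathrm t(X)=p$ and $\mathrm t(X^*)=2$, contrary to Theorem 3.5.

Let $p>2$. Then $p$ is not an integer, and we may assume $m<p<s<m+1$. Every integer $j\le m-1$ satisfies $j<\omega$. Fix $N$ and put $a:=N^{-1/p}$. On $\mathbb B_7$ define $f_N:=f$ and, for $0\le i<N$,

$$f_i(x):=\lim_{n_{i+1},\,\mathcal U}\cdots\lim_{n_N,\,\mathcal U}f\big(x+a(e_{n_{i+1}}+\dots+e_{n_N})\big).$$

These functions are $s$-smooth with the same bound $L$. For $x\in\mathbb B_6$ we have $f_{i-1}(x)=\lim_{\mathcal U}f_i(x+ae_n)$, and $f_{i-1}'(x)$ is the weak limit of $f_i'(x+ae_n)$ along $\mathcal U$.

Expand $f_i$ to order $m$ and $f_i'$ to order $m-1$. By Lemma 4.1, all nonconstant Taylor terms tend to zero on $(e_n)$. Therefore

$$|f_{i-1}(x)-f_i(x)|\le La^s,\qquad\limsup_n\|f_i'(x+ae_n)-f_i'(x)\|_*\le La^{s-1}. \tag{14}$$

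The first estimate gives $|f_0-f|\le LN^{1-s/p}$ on $\mathbb B_1$. By (8), $\|f_0'(0)\|_*\to0$ as $N\to\infty$.

By the second estimate and weak lower semicontinuity of the norm, $w_n:=f_i'(x+ae_n)-f_{i-1}'(x)$ satisfies $\limsup_n\|w_n\|_*\le2La^{s-1}$. It also tends weakly to zero along $\mathcal U$. Since $q<2$, the space $X^*$ satisfies

$$\|u+w\|_*^q\le\|u\|_*^q+q\langle w,|u|^{q-1}\operatorname{sgn}u\rangle+2\|w\|_*^q .$$

Consequently there are arbitrarily large $n$ with

$$\|f_i'(x+ae_n)\|_*^q\le\|f_{i-1}'(x)\|_*^q+3(2La^{s-1})^q. \tag{15}$$

Starting at $x=0$, apply (15) for $i=1,\dots,N$, choosing indices $N\le n_1<\dots<n_N$. The unit vector $x_N:=a\sum_ie_{n_i}$ satisfies

$$\|f'(x_N)\|_*^q\le\|f_0'(0)\|_*^q+3(2L)^qN^{1-(s-1)/(p-1)}\longrightarrow0 .$$

Since $x_N\to0$ weakly, this contradicts Lemma 3.1.

*The least order.* Suppose the error bound has order $\kappa$. By Lemma 3.1,

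$$\liminf_n\|f'(te_n)\|_*\ge\mu(t/4)^\kappa\quad\forall\,t\in(0,1].$$

If $p<2$, then $s\le p$ and $\|f'(te_n)\|_*\le Lt^{s-1}$, so $\kappa\ge s-1$. If $p\ge2$, Taylor's formula for $f'$ and Lemma 4.1 give

$$\limsup_n\|f'(te_n)\|_*\le C\big(t^{\lceil\omega\rceil}+t^{s-1}\big),$$

so $\kappa\ge\min\{s-1,\lceil\omega\rceil\}$. When $k(X)$ is finite, it equals $\lceil\omega\rceil$. When it is infinite, $s-1\le p-1<\lceil\omega\rceil$. This completes the proof. □

**Remarks.**

(a) The last two rows of the table in Section 1 follow by taking $s$ large.

(b) At the endpoints, $\ell_1$ and $L_1$ carry quadratic forms with linear error bounds, by Theorem 2.3. By Theorem 3.6(b), $c_0$, $\ell_\infty$, $L_\infty$ and the infinite dimensional $C(K)$ spaces admit no $s$-smooth error bound for any $s>1$.

(c) For noninteger $p>3$ and $s>p$, the space $L_p$ admits an $s$-smooth error bound and its complemented subspace $\ell_p$ does not. Each of these spaces is finitely representable in the other, so the property is not determined by finite dimensional subspaces.

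Recall that $f$ satisfies the Palais–Smale condition if every sequence along which $f$ is bounded and $f'\to0$ has a convergent subsequence.

**Corollary 4.3.** *Let $1<p<\infty$. Let $X$ be $L_p$ or a Sobolev space $W^{l,p}(\Omega)$, where $\Omega$ is $\mathbb R^d$ or a bounded smooth domain. Consider functions on $X$ that satisfy the Palais–Smale condition and have a stationary point.*

*(a) There is one of class $C^2$ if and only if $p\ge2$.*

*(b) There is one of class $C^3$ if and only if $p=2$ or $p\ge3$. In that case there is a polynomial one.*

*Proof.* These Sobolev spaces are isomorphic to $L_p$ [24], so we may take $X=L_p$. Examples are given by $\|x\|^p$ and Theorem 2.2.

Conversely, let $f$ be such a function, and let $B$ be a closed ball about a stationary point on which $f$ is bounded. The Palais–Smale condition implies that $U\cap B$ is compact and that

$$\phi(t):=\min\big\{t,\ \inf\{\|f'(x)\|_*:x\in B,\ \mathrm d(x,U)\ge t\}\big\}$$

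is a gauge. It satisfies (2). Apply Theorem 4.2 with $s=2$ or $s=3$. □

## 5 Weak Sharp Minima and Saddle Points

Suppose now that $\bar x$ is a local minimizer, normalized so that $0$ minimizes $f$ on $\mathbb B_8$. Theorem 2.1 of [27], a consequence of Ekeland's principle, applies to $f$ extended by $+\infty$ outside this ball. It gives the weak sharp minimum inequality

$$f(x)-f(0)\ge\tfrac12\,\mathrm d(x,U)\,\phi\big(\tfrac12\mathrm d(x,U)\big)\quad\forall\,x\in\mathbb B_2. \tag{16}$$

The following statement is, in substance, due to [16, 3]. We record it for comparison with Theorem 4.2.

**Proposition 5.1.** *Let $X$ be $\ell_p$ or $L_p$, $1<p<\infty$. An $s$-smooth error bound can occur at a local minimizer if and only if $s\le p$ or $p$ is an even integer. Its least order is then $\min\{s,p\}-1$.*

*Proof.* The function $\|x\|^{\min\{s,p\}}$ gives existence.

Suppose $s>p$ and $p$ is not an even integer. We may assume $m=\lfloor p\rfloor$. Put $a:=N^{-1/p}$ and expand $f(x\pm ae_n)$ at a point $x\in\mathbb B_1$. The Taylor terms of positive degree less than $p$ tend to zero by Lemma 4.1. A term of degree $p$ occurs only for odd $p$, and a choice of sign makes it nonpositive. Thus $f(x\pm ae_n)\le f(x)+2La^s$ for large $n$ and a suitable sign.

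Taking $N$ such steps with increasing indices beyond $N$ gives weakly null unit vectors $x_N$ with $f(x_N)-f(0)\le2LN^{1-s/p}\to0$. This contradicts (16) and Lemma 3.1.

Finally, Lemma 4.1 gives $\limsup_nf(te_n)-f(0)\le Ct^{\min\{s,p\}}$ for $t\in(0,1]$. For a bound of order $\kappa$, (16) and Lemma 3.1 then force $\kappa+1\ge\min\{s,p\}$. □

Thus saddle points can satisfy better error bounds than any minimizer. On $L_4$, for example, a cubic polynomial attains order 2, whereas a minimizer of a $C^\infty$ function cannot do better than order 3. A similar gap appears in the constants in finite dimensions.

**Theorem 5.2.** *Let $1<p\le2$ and let $f$ be defined near $0$ in $\ell_p^n$, with $f'(0)=0$. Suppose that, near $0$, $f'$ is $L$-Lipschitz into $\ell_q^n$ and $\|f'(x)\|_q\ge\mu\|x\|_p$, where $\mu>0$. Then*

$$L/\mu\ge c(p)\,n^{1/p-1/2},$$

*where $c(p)>0$ depends only on $p$. If $0$ is a local minimizer, then $L/\mu\ge\frac14n^{2/p-1}$. Both exponents are sharp.*

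*Proof.* Replacing $f$ by $\lambda^{-2}f(\lambda\,\cdot)$, we may assume that the hypotheses hold on $\mathbb B_8$. Let $Y:=n^{-1/p}\sum\sigma_ie_i$, a random unit vector. Lemma 3.2, and (10) for the type 2 space $\ell_q$, give

$$\mu\le\mathbb E\|f'(Y)\|_q\le(4+2T)L\,n^{1/2-1/p}.$$

At a minimizer, (16) and the Taylor estimate in the proof of Lemma 3.2 give

$$\mu/4\le\mathbb Ef(Y)-f(0)\le Ln^{1-2/p}.$$

For sharpness at minimizers, take $\frac12\|x\|_2^2$, with $L=1$ and $\mu=n^{1-2/p}$. For general stationary points, let $n$ be a power of 2 and take $\frac12\langle Hx,x\rangle$, where $H$ is the symmetric Walsh–Hadamard matrix, as in [11]. Interpolation gives $\|Hx\|_q\le n^{1/q}\|x\|_p$, while

$$\|Hx\|_q\ge n^{1/q-1/2}\|Hx\|_2=n^{1/q}\|x\|_2\ge n^{1/q+1/2-1/p}\|x\|_p .$$

So $L/\mu=n^{1/p-1/2}$ is attained. □

## 6 Conclusion

Calmness of the inverse derivative can be stated in any Banach space, but for smooth functions with a locally compact stationary set it restricts the space itself. We have determined these restrictions for $\ell_p$ and $L_p$ with $1<p<\infty$, together with the best order of the error bound. For Lipschitz derivatives we have also determined them for spaces whose dual has type 2 and for separable nonreflexive lattices. In particular, a theorem that assumes a 2-uniformly convex space, a Lipschitz derivative and an error bound at an isolated stationary point applies only to spaces isomorphic to a Hilbert space.

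We have not characterized all Banach spaces that admit a smooth error bound, and our necessary conditions do not cover stationary sets that fail to be locally compact. One case of the order problem also remains open: whether $\ell_1$ or $L_1$ admits an $s$-smooth error bound of order less than 1 for some $s\in(1,2)$.
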